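# Ordinal Ellipsoids: Optimal Rank Correlation of Mahalanobis Descriptors on Gaussian Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Triplets for metric learning are often labelled by a distance that no Mahalanobis metric reproduces. BodyPrint, for example, ranks bodies by accumulated attribute errors and scores the learned metric by Kendall's τ. We determine how large this score can be on a Gaussian population in $\mathbb R^d$. When the labels come from an arbitrary norm, the best $k$-dimensional descriptor has worst-case score $\Theta(\sqrt k\,\log d/d)$. When they come from a sum of absolute errors of linear attributes, a full-length descriptor always attains a positive absolute constant, and the spectrum of one explicit matrix decides whether a shorter descriptor does. If no eigenvalue of that matrix dominates, we find the exact asymptotic optimum for every $k$. At full length its smallest value is $0.7438$, and uncorrelated attributes attain it.

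## 1. Introduction

Learning a distance from relative comparisons is a standard way to build a compact descriptor for retrieval. When identity labels are scarce, the comparisons are generated from side information. BodyPrint [1] orders the CAESAR scans by their accumulated error over 22 attributes, chosen to be uncorrelated, and fits a Mahalanobis metric to PCA shape coefficients. It reports a Kendall coefficient of $0.741$. Such a score is hard to interpret, because even exact coefficients and unlimited training data need not give a score of 1.

In this paper we ask what the best attainable score is. John's theorem [2] says how well an ellipsoid approximates the *values* of a norm. Our question is how well an ellipsoid approximates the *order* in which the norm ranks a population around a query. We assume a Gaussian population, the usual probabilistic reading of a PCA model, and we read accumulated error as a sum of absolute differences.

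The answer has three parts. First, the worst case over all norms is $\sqrt k\,\log d/d$ up to absolute constants, for all $1\le k\le d$. Second, for accumulated errors of linear attributes with no dominant direction, the asymptotically optimal descriptor and its score have closed forms. Third, for all systems of linear attributes, a spectral criterion decides whether the score stays away from zero. In particular, accumulated error at full length never suffers the decay that general norms do.

## 2. Related Work

Jain *et al.* [3] bound the excess risk of a learned low-rank metric, which leaves open how good the best metric is. Arvanitakis *et al.* [4] study the loss of triplet accuracy for free embeddings of too small a dimension. The closest work on our score is that of Sao [5], who obtains a rank correlation of order $\sqrt{k/d}$ for random projections of Gaussian data. There the ground truth is Euclidean.

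The closest geometric results concern membership in one symmetric convex set. De and Servedio [6] show that a ball or a constant predicts membership with advantage $\Omega(1/\sqrt d)$, and that efficient learners cannot improve on this beyond logarithmic factors. De *et al.* [7] prove a Kahn–Kalai–Linial (KKL) inequality for such sets with a square-root logarithm, and show that averaging over a few directions removes most of the variance. Norms are $\varepsilon$-approximated by norms of few directions [8], and $\exp(O(\varepsilon^{-4}\log(1/\varepsilon)))$ directions suffice [9]. Our bound needs a weaker kind of approximation, but at precision $1/\log d$ with polynomially many directions. Moreover, a triplet label is not the indicator of a convex set, and the shared query moves the sublevel sets off centre.

Several of our ideas have known sources. The split between a sharp threshold and a few influential directions follows O'Donnell and Wimmer [10]. Lemma 2 combines hypercontractivity as in KKL [11], multiscale nets as in [8], and the interpolation used by Chatterjee [12]. Our hard norm is a random polytope in the manner of Nazarov and of [6]. The limit argument is the Malliavin–Stein method [13, 14].

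## 3. Gaussian Shape Model for Soft Annotation

Let the query $x$ and the candidates $y,z$ be independent draws from a nondegenerate Gaussian law. Whitening preserves seminorms and ranks of metrics, so we take this law to be $\gamma=N(0,I_d)$. Put

$$u=\frac{x-y}{\sqrt2},\qquad v=\frac{x-z}{\sqrt2},\qquad p=v-u,\qquad q=\frac{u+v}{\sqrt3}.$$

All four vectors are standard Gaussian. The pair $u,v$ has correlation $1/2$, while $p,q$ are independent.

An *annotation* is a nonzero seminorm $f$. It gives the triplet the label $\chi=\operatorname{sgn}(f(v)-f(u))$. A matrix $M\succeq0$ predicts the sign of $v^TMv-u^TMu=\sqrt3\,p^TMq$. Kendall's coefficient, averaged over queries, is therefore

$$\tau(f,M)=\mathbb E\big[\chi\operatorname{sgn}(p^TMq)\big].$$

A linear descriptor of length $k$ is a metric of rank at most $k$, so the best score is

$$\tau_k(f)=\sup\{\tau(f,M): M\succeq0,\ 1\le\operatorname{rank}M\le k\}.$$

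Throughout, $c$ and $C$ are positive absolute constants whose values may change.

## 4. Best Descriptor for a Given Annotation

### 4.1. Annotation by an Arbitrary Norm

We use two kinds of descriptor. If $f$ is nearly constant on a sizeable part of the sphere, then Euclidean length decides many comparisons, and a random projection works. Otherwise a small subspace accounts for the variation of $f$, and a single well-chosen direction works. The two regimes meet at relative fluctuations of order $1/\log d$.

**Theorem 1.** *For all $d\ge2$ and $1\le k\le d$,*

$$c\,\frac{\sqrt k\,\log d}{d}\ \le\ \inf_f\tau_k(f)\ \le\ C\,\frac{\sqrt k\,\log d}{d}.$$

*The infimum may be taken over norms or over nonzero seminorms on $\mathbb R^d$.*

The proof is in Supplement C.

### 4.2. Annotation by Accumulated Error

Now let $f(w)=\sum_i\sigma_i|\langle\theta_i,w\rangle|$ be a finite sum, with unit vectors $\theta_i$ and weights $\sigma_i>0$. Thus $\sigma_i$ is the standard deviation of attribute $i$. Define

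$$Q=\sum_i\sigma_i\theta_i\theta_i^T,\qquad \omega_k=\|Q_k\|_F/\|Q\|_F,$$

where $Q_k$ retains the $k$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of $Q$.

Write $|s|=\sum_{n\text{ even}}b_nH_n(s)$ in orthonormal Hermite polynomials. Then $b_2^2=1/\pi$, $b_4\ne0$, and $\sum b_n^2=\sum nb_n^2=1$. The degree-$n$ part of $F=f(v)-f(u)$ satisfies

$$\mathbb EF_n^2=c_n\sum_{i,j}\sigma_i\sigma_j\langle\theta_i,\theta_j\rangle^n\le c_n\|Q\|_F^2,\qquad c_n=2(1-2^{-n})b_n^2. \tag{1}$$

In particular $F_2=\sqrt{3/(2\pi)}\;p^TQq$. The one-dimensional case gives $\sum c_n=2-2\mathbb E|u_1v_1|=5/3-2\sqrt3/\pi$. Hence $r=\|F_2\|_2/\|F\|_2$ obeys

$$1\ \ge\ r\ \ge\ r_0:=\frac{3}{\sqrt{10\pi-12\sqrt3}}\approx0.9201.$$

We have $r=r_0$ exactly when any two attributes are uncorrelated or proportional.

#### 4.2.1 Spread Case

When no eigenvalue dominates, the higher-degree parts of $F$ behave as noise that is independent of every Mahalanobis metric.

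**Theorem 2.** *Along any sequence of accumulated-error annotations with $\omega_1\to0$, and for any choice of $k$ along the sequence,*

$$\tau_k(f)=\frac2\pi\arcsin(r\,\omega_k)+o(1)=\tau(f,Q_k)+o(1).$$

*In particular $\liminf\tau_d(f)\ge\frac2\pi\arcsin r_0\approx0.7438$, with equality for uncorrelated attributes.*

The proof is in Supplement D.

#### 4.2.2 General Case

A dominant eigenvalue rules out this Gaussian limit. However, a descriptor of length one is then already informative.

**Theorem 3.** *Along any sequence of accumulated-error annotations and lengths $k$, we have $\tau_k(f)\to0$ if and only if $\omega_k\to0$. In particular, $\tau_d(f)\ge c$ for every dimension and every system of linear attributes.*

The proof is in Supplement E.

### 4.3. Remark on Metric Learning

The metric $Q$ divides each squared attribute difference by that attribute's standard deviation. Plain Euclidean distance between attribute vectors can fail completely. Take $n$ uncorrelated attributes of standard deviation 1, and one more of standard deviation $n^{1/3}$. The first $n$ decide the labels, while the last decides the Euclidean prediction. The Euclidean score therefore tends to 0, whereas that of $Q$ tends to $0.7438$.

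## 5. Comparison with the CAESAR Protocol

Table 1 evaluates Theorem 2 for $d$ uncorrelated attributes of equal variance.

| $k/d$ | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|
| Best $\tau$ | 0.304 | 0.451 | 0.587 | 0.744 |

Table 1. Optimal Kendall coefficient as $d\to\infty$.

The reported $0.741$ is close to the last entry. This does not prove that BodyPrint is nearly optimal, since its 22 attributes need not fit our model. It does show that the annotation rule alone can cause a shortfall of the observed size.

## 6. Conclusion

For Gaussian populations, we found the worst-case rank correlation of Mahalanobis descriptors up to constants. For accumulated error, we found its exact asymptotic value in the spread case and a criterion for it to vanish in general. The results concern the best metric rather than a particular training algorithm. We have not decided whether $0.7438$ is also the best constant in Theorem 3.

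# Supplemental Material

## A. Notation and Classical Tools

Let $\xi\sim\gamma$, let $Z$ be a standard normal variable with distribution function $\Phi$, and put $T_\rho h(x)=\mathbb Eh(\rho x+\sqrt{1-\rho^2}\,\xi)$. Besides the Gaussian Poincaré and isoperimetric inequalities and McDiarmid's inequality, we use the following facts.

- **Sheppard.** Centred jointly Gaussian variables with correlation $\rho$ have sign correlation $\frac2\pi\arcsin\rho$.
- **Nelson and Borell.** We have $\|T_\rho h\|_2\le\|h\|_{1+\rho^2}$. For $h\ge0$, also $\|T_{1/\sqrt2}h\|_{-1/2}\ge\|h\|_{1/4}$.
- **Sudakov.** A compact set $B$ with $\mathbb E\sup_{a\in B}\langle a,\xi\rangle\le1$ has a $C/\sqrt n$-net of at most $e^n$ points, for each $n\ge1$.
- **Prékopa, Ehrhard and Khatri–Šidák.** Let $K$ be symmetric and convex with nonempty interior. Then $x\mapsto\gamma(K+x)$ is log-concave, $s\mapsto\Phi^{-1}(\gamma(sK))$ is concave, and $\gamma(K\cap S)\ge\gamma(K)\gamma(S)$ for every symmetric slab $S$.
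- **Nazarov** [15]. The maximum of $N\ge2$ jointly Gaussian variables, with arbitrary means and variances at least $\sigma^2$, has density at most $C\sqrt{\log N}/\sigma$.
- **Dudley.** A class of VC dimension at most $D$ has an $L^1$ $\varepsilon$-net of size $(C/\varepsilon)^{CD}$ under any probability law.
- **Carbery–Wright.** A Gaussian quadratic polynomial $Y$ with $\mathbb EY^2=1$ has $\Pr(|Y|\le\varepsilon)\le C\sqrt\varepsilon$.

Level sets of $f$ are null, so we may define $s_t$ by $\Pr(f(\xi)\le s_t)=t$. Put

$$h_t=\mathbf 1\{f\le s_t\},\qquad g_t(x)=\Pr(f(u)\le s_t\mid x)=T_{1/\sqrt2}h_t(x),$$

with $h_0=0$ and $h_1=1$. For $t>0$, the function $g_t$ is smooth, positive, even and log-concave.

Let $\mu=\mathbb Ef(\xi)$ and $0<t<1$. If $a$ is in the dual ball of $f$, then $\{f\le s_t\}\subset\{|\langle a,\cdot\rangle|\le s_t\}$, which forces $|a|\le s_t/t$. So $f$ is $(s_t/t)$-Lipschitz, and $t(\mu-s_t)_+^2\le\operatorname{Var}f\le s_t^2/t^2$. Together with Markov's inequality, this gives

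$$t^{3/2}\mu/2\le s_t\le\mu/(1-t). \tag{2}$$

For a subspace $E$, let $P$ be its orthogonal projection and $P_\perp=I-P$. Write $x_\perp=P_\perp x$ and $x^*=Px-x_\perp$. Finally, define the linear functional $A(B)=\mathbb E[\chi\,p^TBq]$.

## B. Four Lemmas

The first lemma treats norms that concentrate. Put $\ell(w)=\log(f(w)/|w|)$.

**Lemma 1.** *Let $d\ge2$. If $\ell(\xi)$ lies with probability at least $\eta$ in an interval of length $\varepsilon\ge d^{-1/2}$, then $\tau_k(f)\ge c\eta^2\sqrt k/(\varepsilon d)$.*

*Proof.* Let $\zeta=\log(|v|/|u|)$ and $\Lambda=\ell(v)-\ell(u)$, so that $\chi=\operatorname{sgn}(\zeta+\Lambda)$. Given the Gram matrix $\mathcal G$ of $u,v$, their directions are exchangeable. Hence $\Lambda$ is conditionally symmetric, and

$$\operatorname{sgn}(\zeta)\,\mathbb E[\chi\mid\mathcal G]\ge\Pr(|\Lambda|<|\zeta|\mid\mathcal G).$$

The cosine of the angle between $p$ and $q$ is

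$$b=\frac{|v|^2-|u|^2}{|v-u|\,|v+u|}.$$

It is a function of $\mathcal G$, has the sign of $\zeta$, and satisfies $|b|\ge\tanh|\zeta|$.

Take $M=\sum_{j\le k}w_jw_j^T$ with independent $w_j\sim\gamma$. For fixed $p,q$, the sign of $p^TMq$ is distributed as that of $b|\xi'|+\sqrt{1-b^2}\,Z$, where $\xi'\sim N(0,I_k)$ is independent of $Z$. Its mean has the sign of $b$ and modulus at least $c\min(1,\sqrt k|b|)$. Thus

$$\mathbb E_M\tau(f,M)\ge c\sqrt{k/d}\;\Pr\big(|\Lambda|\le d^{-1/2}<|\zeta|\big).$$

Condition on the directions of $u,v$, which determine $\Lambda$, and let $\psi$ be their angle. The density of $(u,v)$ is proportional to $\exp(-\frac23(|u|^2+|v|^2-\langle u,v\rangle))$. Integrating out $|u||v|$ shows that $\zeta$ has conditional density proportional to $(2\cosh\zeta-\cos\psi)^{-d}$. On $|\zeta|\le2d^{-1/2}$ this is at least $e^{-8}$ times its maximum. So $|\zeta|>d^{-1/2}$ has conditional probability at least $c$.

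Split the given interval into $n\le2\varepsilon\sqrt d$ pieces $J_i$ of length at most $d^{-1/2}$. Given $x$, the vectors $u,v$ are independent and identically distributed. By Jensen's inequality,

$$\Pr(|\Lambda|\le d^{-1/2})\ge\sum_i\Pr(\ell(\xi)\in J_i)^2\ge\eta^2/n.\qquad∎$$

The second lemma finds a small subspace. Choose Hermite coordinates adapted to $E$, and let $|\alpha_\perp|$ be the degree of the multi-index $\alpha$ in $E^\perp$. Define a seminorm by

$$N_E(h)^2=\sum_{\alpha\ne0}\frac{|\alpha_\perp|}{|\alpha|}\hat h(\alpha)^2\le\|h\|_2^2 .$$

For Lipschitz $h$, termwise integration gives $N_E(h)=\|P_\perp\nabla h\|_*$, where

$$\|V\|_*^2=\int_0^12\rho\,\|T_\rho V\|_2^2\,d\rho .$$

In particular $N_E$ does not increase when $E$ grows.

**Lemma 2.** *Let $\varphi$ be piecewise linear and 1-Lipschitz. For every integer $m\ge1$ there is a subspace $E$ with $\dim E\le e^{8m}$ and $N_E(\varphi\circ f)\le C\mu/m$.*

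*Proof.* By scaling, assume $\mu=1$. Almost everywhere $\nabla f$ lies in the dual ball. For $0\le j\le m$, take a Sudakov net of that ball with $n=4^jm$, and let $\pi_j(x)$ be a net point nearest to $\nabla f(x)$. Then

$$\nabla(\varphi\circ f)=\varphi'(f)\pi_0+\sum_{j=1}^mV_j+R,\qquad V_j=\varphi'(f)(\pi_j-\pi_{j-1}),$$

with $|R|\le C2^{-m}$ and $|V_j|\le L_j:=C2^{-j}/\sqrt m$.

The values of $(\pi_j,\pi_{j-1})$ partition space into $N\le\exp(2\cdot4^jm)$ cells $\Omega_a$. Thus $V_j=\sum_at_a\phi_a$, with constant vectors $|t_a|\le L_j$ and functions $|\phi_a|\le\mathbf 1_{\Omega_a}$. Put $\rho_j=2^{-j}$. By hypercontractivity, the operator $e\mapsto\langle e,T_{\rho_j}V_j\rangle$ from $\mathbb R^d$ to $L^2(\gamma)$ has nuclear norm at most

$$L_j\sum_a\gamma(\Omega_a)^{1/(1+\rho_j^2)}\le L_jN^{\rho_j^2}\le L_je^{2m}.$$

Let $E$ be spanned by the net with $j=0$ and, for each $j\ge1$, the top $\lfloor e^{6m}\rfloor$ singular directions of this operator. Then $\dim E\le e^{8m}$. If an operator has nuclear norm $S$, its squared singular values after the first $K$ sum to at most $S^2/(K+1)$. Therefore

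$$\|T_{\rho_j}P_\perp V_j\|_2^2\le L_j^2e^{-2m}.$$

The function $\rho\mapsto\|T_\rho P_\perp V_j\|_2^2$ is a power series with nonnegative coefficients, and is at most $L_j^2$ at $\rho=1$. By Hölder's inequality it is at most $L_j^2\rho^{2m/(j\log2)}$ on $[\rho_j,1]$. By monotonicity it is at most $L_j^2e^{-2m}$ on $[0,\rho_j]$. Integrating,

$$\|P_\perp V_j\|_*\le L_j\sqrt{2j/m}\le C2^{-j}\sqrt j/m.$$

Sum over $j$, add $\|R\|_2$, and note that $P_\perp\pi_0=0$. ∎

The third lemma handles the shared query. It says that $A(P)$ is positive if the sublevel sets are nearly symmetric about $E$ and gain measure when the query's component in $E$ is removed.

**Lemma 3.** *We always have $A(I)\ge0$. Let $\delta,\kappa\in(0,1]$, and suppose that*

*(i) $\mathbb E|g_t(x)-g_t(x^*)|\le\delta$ for every $t$;*

*(ii) $\mathbb E[g_t(x_\perp)-g_t(x)]\ge\kappa$ for some $t$.*

*Then $A(P)\ge\kappa^3/2-C\delta^{1/14}$.*

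*Proof.* Define the uniform variable $t'$ by $s_{t'}=f(v)$. It depends only on $x,z$. Differentiating the Gaussian density gives $\mathbb E_y[\chi y]=-2\nabla g_{t'}(x)$, where the gradient is taken at a fixed level.

We have $x=\frac13(x+y+z)+\frac{\sqrt6}3q$, and the first term is independent of $p,q$. Also, swapping $y$ and $z$ reverses $\chi$. Hence

$$\tfrac2{\sqrt3}A(P)=\mathbb E[\chi\langle y-z,Px\rangle]=2\,\mathbb E[\chi\langle y,Px\rangle]=-4\,\mathbb E\langle\nabla g_{t'}(x),Px\rangle .$$

Let $U,U^*,U^\perp$ be the values of $g_{t'}$ at $x,x^*,x_\perp$. The tangent inequality for the concave function $\log g_{t'}$ yields

$$A(P)\ge2\sqrt3\;\mathbb E\big[U\log(U^\perp/U)\big]. \tag{3}$$

For $P=I$ we have $U^\perp=g_{t'}(0)\ge U$, so $A(I)\ge0$.

In general $x_\perp$ is the midpoint of $x$ and $-x^*$, so $U^\perp\ge\sqrt{UU^*}$. For $0<U^*\le U\le1$, we also have

$$U\log\frac U{U^*}=(U-U^*)\log\frac U{U^*}+U^*\log\frac U{U^*}\le(U-U^*)(1-\log U^*).$$

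Treating the cases $U^\perp\ge U$ and $U^\perp<U$ separately, we obtain

$$U\log(U^\perp/U)\ge U(U^\perp-U)_+-\tfrac12(U-U^*)_+(1-\log U^*). \tag{4}$$

Consider the first term. Given $x$, the variable $U$ is uniform. Take $t$ from (ii), and put $a=g_t(x)$ and $a'=g_t(x_\perp)$. If $U>a$, then $t'>t$, so $U^\perp\ge a'$. The conditional mean of the first term is thus at least

$$\int_a^1s(a'-s)_+\,ds\ge(a'-a)_+^3/6.$$

By Jensen's inequality, its mean is at least $\kappa^3/6$.

For the second term, use the grid $t_j=j/J$. Hypercontractivity gives $\|g_{t_{j+1}}-g_{t_j}\|_2^2\le J^{-4/3}$, so the largest of these increments has mean at most $J^{-1/6}$. Monotonicity in $t$ and (i) give

$$\mathbb E(U-U^*)_+\le J\delta+J^{-1/6}\le3\delta^{1/7}\qquad\text{for }J=\lceil\delta^{-6/7}\rceil.$$

Borell's inequality gives $\mathbb Eg_t^{-1/2}\le t^{-2}$. Hence $\Pr(U^*\le\varepsilon)\le t+\sqrt\varepsilon\,t^{-2}$ for every $t$. Taking $t=\varepsilon^{1/6}$ shows that $\|\log U^*\|_2\le C$. By Cauchy–Schwarz, the subtracted term in (4) has mean at most $C\delta^{1/14}$. Now apply (3). ∎

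The last lemma converts $A(P)$ into rank correlation.

**Lemma 4.** *If $A(P)\ge a$ with $0<a\le1$, then $\tau_1(f)\ge ca^2/\dim E-C/d$.*

*Proof.* Let $\Sigma\succ0$ have trace 1. Put $X=p^T\Sigma q$, $X_1=p^T\Sigma p$ and $X_2=q^T\Sigma q$. For $w\sim N(0,\Sigma)$, Sheppard's formula gives

$$\mathbb E_w\tau(f,ww^T)=\tfrac2\pi\,\mathbb E\big[\chi\arcsin(X/\sqrt{X_1X_2})\big].$$

Pointwise,

$$\big|\arcsin(X/\sqrt{X_1X_2})-X\big|\le C\big(X^2+(X_1-1)^2+(X_2-1)^2\big).$$

If $X_1,X_2\in[1/2,2]$, this follows from $|\arcsin s-s|\le Cs^2$. Otherwise the right side is at least $C(X^2+1/4)\ge\pi/2+|X|$. The right side has mean $5C\operatorname{tr}\Sigma^2$, so

$$\tau_1(f)\ge\tfrac2\pi A(\Sigma)-C\operatorname{tr}\Sigma^2.$$

Take $\Sigma=\beta P/\dim E+(1-\beta)I/d$. Since $A(I)\ge0$, we have $A(\Sigma)\ge\beta a/\dim E$. Also $\operatorname{tr}\Sigma^2\le2\beta^2/\dim E+2/d$. Choose $\beta$ to be a small absolute multiple of $a$. ∎

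## C. Proof of Theorem 1

**Lower bound.** We first show that there are absolute constants $\delta_0,a_0\in(0,1)$ such that

$$\sup_tN_E(h_t)\le\delta_0\quad\Longrightarrow\quad A(P)\ge a_0. \tag{5}$$

Since $2^{-n}\le1/n$,

$$\mathbb E(g_t(x)-g_t(x^*))^2=4\sum_{|\alpha_\perp|\text{ odd}}2^{-|\alpha|}\hat h_t(\alpha)^2\le4\delta_0^2 .$$

This gives hypothesis (i) of Lemma 3 with $\delta=2\delta_0$.

For (ii), take $t=\Phi(1)$, and let $K_w\subset E$ be the section of $\{f\le s_t\}$ above $w\in E^\perp$. For standard Gaussian $w$, the measure $\gamma_E(K_w)$ has mean $\Phi(1)$ and variance at most $N_E(h_t)^2\le\delta_0^2$. Moreover,

$$\mathbb Eg_t(x_\perp)=\mathbb E\,\gamma_E(\sqrt2K_w).$$

A closed convex set $K$ of measure $\Phi(a)$, with $a>0$, contains the centred ball of radius $a$. Thus $\sqrt2K$ contains the $(\sqrt2-1)a$-neighbourhood of $K$, and has measure at least $\Phi(\sqrt2a)$ by isoperimetry. Since $\Phi(\sqrt2)-\Phi(1)>0.07$, Chebyshev's inequality gives (ii) with $\kappa=0.05$ once $\delta_0$ is small. Lemma 3 proves (5).

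Put $J=\lceil4/\delta_0^2\rceil$, $\eta=\delta_0^2/16$ and $\varepsilon=L/\log d$, where the absolute constant $L\ge1$ is chosen below. If $\ell(\xi)$ lies in some interval of length $\varepsilon$ with probability at least $\eta$, Lemma 1 gives the bound.

Assume that there is no such interval. Since $\log f(\xi)=\ell(\xi)+\log|\xi|$ has independent summands, there is none for $\log f(\xi)$ either. By (2), $\log f(\xi)$ lies with probability $1/2$ in an interval of absolute length. So, for any prescribed $d_0$, a large enough $L$ forces $d\ge d_0$.

For each $t=j/J$ with $0<j<J$, approximate $h_t$ by $\varphi(f/s_t)$. Here $\varphi$ equals 1 up to 1, equals 0 from $e^\varepsilon$ onward, and is linear between. The $L^2$ error is at most $\sqrt\eta=\delta_0/4$.

The function $\varphi$ is $1/\varepsilon$-Lipschitz, and $\mathbb Ef/s_t\le2J^{3/2}$ by (2). Apply Lemma 2 with $m=\lfloor(\log d)/40\rfloor$, and let $E$ be the sum of the resulting subspaces. Then $\dim E\le Jd^{1/5}$, and for large $L$,

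$$N_E(h_{j/J})\le\delta_0/4+CJ^{3/2}/L\le\delta_0/2.$$

Every $h_t$ is within $J^{-1/2}\le\delta_0/2$ of a grid function in $L^2$. So (5) applies, and Lemma 4 gives

$$\tau_k(f)\ge\tau_1(f)\ge\frac{ca_0^2}{Jd^{1/5}}-\frac Cd\ge\frac{\log d}{\sqrt d}\ge\frac{\sqrt k\log d}d$$

for $d\ge d_0$. This $d_0$ does not depend on $L$, so the choices are consistent.

**Upper bound.** We may assume that $d$ is large. Let $N=d^{10}$ and $B=\sqrt{1.9\log N}$, and draw independent $a_1,\dots,a_N\sim\gamma$. Put $\tilde a_i=a_i\mathbf 1\{|a_i|^2\le1.1d\}$, and define the norm

$$f(w)=\max\Big(B|w|,\ \max_i|\langle\tilde a_i,w\rangle|\Big).$$

By the spherical cap bound, the cone $\{|\langle\tilde a_i,w\rangle|>B|w|\}$ always has measure at most $2e^{-B^2/2.2}\le2N^{-0.85}$. Changing one $a_i$ therefore changes $\tau(f,M)$ by at most $16N^{-0.85}$. McDiarmid's inequality gives, for each $M$,

$$\Pr\big(\tau(f,M)>\mathbb E_a\tau(f,M)+1/d\big)\le e^{-cd^5}.$$

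The predictors $\operatorname{sgn}\langle M,pq^T\rangle$ have VC dimension at most $d^2$. Those with $M\succeq0$ of rank at most $k$ thus have an $L^1$ $(1/d)$-net of size $e^{Cd^2\log d}$. By a union bound, some choice of $f$ satisfies

$$\tau(f,M)\le\mathbb E_a\tau(f,M)+3/d$$

for all these $M$. It remains to bound the expectation.

Keep the notation $\mathcal G,\zeta,\psi,b$ of Lemma 1, and write hats for unit vectors. The function $\bar\chi=\mathbb E_a\chi$ depends only on $\mathcal G$. Hence

$$\mathbb E_a\tau(f,M)=\mathbb E[\bar\chi\,G_M],\qquad G_M=\mathbb E[\operatorname{sgn}(p^TMq)\mid\mathcal G].$$

Outside an event of probability $Ce^{-cd}$ we have $\sin\psi\ge1/2$ and $|b|\le1/2$. We assume both.

Fix $u,v$. With probability $1-O(1/d)$, no $a_i$ is truncated and the term $B|w|$ is inactive at $u$ and at $v$. The variables $X=\max_i|\langle a_i,\hat u\rangle|$ and $X'=\max_i|\langle a_i,\hat v\rangle|$ are exchangeable, so

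$$|\bar\chi|\le\Pr\big(|\log(X'/X)|\le|\zeta|\big)+C/d.$$

Given all $\langle a_i,\hat u\rangle$, the variable $X'$ is a maximum of $2N$ Gaussians of variance $\sin^2\psi$. Nazarov's inequality and $\mathbb EX\le C\sqrt{\log N}$ give

$$|\bar\chi|\le C|\zeta|\log d+C/d \tag{6}$$

for $|\zeta|\le1$. For larger $|\zeta|$ this is trivial. Since $\mathbb E\zeta^2\le C/d$, inequality (6) settles the case $k>d/2$.

Let $k\le d/2$. Given $\mathcal G$, the direction $\hat q$ is uniform, and $\hat p=b\hat q+\sqrt{1-b^2}\,e$ with $e$ uniform on the unit sphere of $\hat q^\perp$. A coordinate of $e$ is symmetric with density at most $C\sqrt d$. So, given $\hat q$ as well, the mean of $\operatorname{sgn}(p^TMq)$ has modulus at most $C\sqrt d\,|b|\cot\vartheta$, where $\vartheta$ is the angle between $\hat q$ and $M\hat q$.

This angle is at least the angle between $\hat q$ and the range of $M$. Therefore $\mathbb E\cot^2\vartheta\le k/(d-k-2)$, and $|G_M|\le C\sqrt k\,|b|$. Using (6) and $\mathbb Eb^2=1/d$, we conclude that

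$$\mathbb E[\bar\chi G_M]\le C\sqrt k\,\log d\;\mathbb E|\zeta b|+C/d\le C\sqrt k\,\log d/d.\qquad∎$$

## D. Proof of Theorem 2

Normalize $\mathbb EF^2=1$. Then $\sqrt{c_2}\,\|Q\|_F=r$ and $\lambda_1\to0$. Take any sequence of matrices $M\succeq0$ with rank at most $k$ and $\|M\|_F=1$. Let $P$ project onto the range of $M$, and put

$$Y=p^TMq,\qquad X=\sqrt{c_2}\;p^TPQPq,\qquad W=F-X .$$

The quadratic part of $W$ has matrix $\sqrt{c_2}(Q-PQP)$. So $W$ is uncorrelated with $X$ and $Y$. We claim that $W$ is asymptotically Gaussian and independent of $(X,Y)$.

By (1), the Hermite tails of $W$ are uniformly small. It is therefore enough to prove the claim after truncating $W$ at a fixed degree.

Regard $(p,q)$ as a vector in $\mathbb R^d\otimes\mathbb R^2$. The coefficient tensor of $F_n$ is $\sum_i\sigma_i\theta_i^{\otimes n}$, tensored with a fixed element of $(\mathbb R^2)^{\otimes n}$. Let $U_j$ have columns $\sqrt{\sigma_i}\,\theta_i^{\otimes j}$. Flattening $\sum_i\sigma_i\theta_i^{\otimes n}$ into $j$ and $n-j$ indices gives $U_jU_{n-j}^T$.

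For $j\ge1$, the matrix $U_j^TU_j$ is the entrywise product of $U_1^TU_1\preceq\lambda_1I$ with a correlation matrix. By the Schur product theorem, $\|U_j\|^2\le\lambda_1$. Thus every flattening with $0<j<n$ has operator norm $O(\lambda_1)$. The same holds for the quadratic part of $W$.

Let $\mathcal L$ multiply degree $n$ by $n$. For $V\in\{W,X,Y\}$, put $\Gamma_V=\langle\nabla\mathcal L^{-1}W,\nabla V\rangle$. By the Hermite product formula [13], $\Gamma_V-\mathbb E[WV]$ is a finite sum of terms, each given by a non-scalar contraction of a tensor of $W$ with a tensor of $V$. Since $X$ and $Y$ have degree 2, each such contraction uses some but not all indices of a tensor of $W$. Its norm is therefore $O(\lambda_1)$. It follows that

$$\Gamma_W-\mathbb EW^2\to0,\qquad\Gamma_X\to0,\qquad\Gamma_Y\to0\qquad\text{in }L^2.$$

Let $\phi(s)=\mathbb Ee^{i(sW+t_1X+t_2Y)}$. Gaussian integration by parts gives $\phi'(s)=-s\,\mathbb EW^2\,\phi(s)+o(1)$, locally uniformly. Hence $\phi(s)=e^{-s^2\mathbb EW^2/2}\phi(0)+o(1)$, which proves the claim.

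The variable $X$ is also asymptotically Gaussian, by diagonalization and Lyapunov's theorem. Eigenvalue interlacing gives

$$\mathbb EX^2=c_2\|PQP\|_F^2\le r^2\omega_k^2.$$

Pass to a subsequence on which $(X,Y,W)$ converges in law and $\mathbb EX^2\to\rho^2$. In the limit, $X\sim N(0,\rho^2)$, and $W\sim N(0,1-\rho^2)$ is independent of $(X,Y)$. The limit of $X+W$ has no atom at 0, and by Carbery–Wright neither does that of $Y$. So, in terms of the limit variables,

$$\lim\tau(f,M)=\mathbb E[\operatorname{sgn}(X+W)\operatorname{sgn}Y]\le\mathbb E\big|\mathbb E[\operatorname{sgn}(X+W)\mid X]\big|=\tfrac2\pi\arcsin\rho .$$

The last equality is Sheppard's formula. This proves the upper bound.

If $M$ is proportional to $Q_k$, then $\mathbb EX^2=r^2\omega_k^2$ and $X$ is a positive multiple of $Y$. Equality then holds above when $\rho>0$, and both sides vanish when $\rho=0$. ∎

## E. Proof of Theorem 3

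It suffices to prove that for each $\eta\in(0,1]$ there is $c(\eta)>0$ with

$$\omega_1\ge\eta\quad\Longrightarrow\quad\tau_1(f)\ge c(\eta). \tag{7}$$

Indeed, $\omega_k\to0$ implies $\omega_1\to0$, and then $\tau_k\to0$ by Theorem 2. Conversely, suppose that $\omega_k$ stays away from 0 on a subsequence. On a further subsequence, either $\omega_1\to0$ and Theorem 2 applies, or $\omega_1$ stays away from 0 and (7) applies. In both cases $\tau_k$ does not tend to 0. The last assertion of the theorem follows from $\omega_d=1$, since Theorem 1 excludes $\tau_d\le0$.

To prove (7), normalize $\|Q\|_F=1$, so that $\lambda_1\ge\eta$. As in (1), $\operatorname{Var}f(\xi)\le\|Q\|_F^2=1$. We verify the hypotheses of Lemma 3.

**Choice of subspace.** Fix $\varepsilon>0$. For $m\ge1$, let $P_m$ project onto the eigenvectors of $Q$ with eigenvalue above $\nu_m=\eta2^{-m}$. Then

$$\sum_m\nu_m\operatorname{tr}(QP_m)\le2\sum_j\lambda_j^2=2.$$

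So some $m\le\lceil2/\varepsilon\rceil$ has $\nu_m\operatorname{tr}(QP_m)\le\varepsilon$. Take $P=P_m$. Then $\operatorname{tr}(QP)\ge\eta$, and $\dim E\le\nu_m^{-2}$ is bounded in terms of $\eta$ and $\varepsilon$.

**Approximate symmetry.** Put $\alpha_{ij}=\theta_i^TP\theta_j$ and $\beta_{ij}=\theta_i^TP_\perp\theta_j$, so that $|\alpha_{ij}|+|\beta_{ij}|\le1$. Let $\mathsf S$ denote summation over $i,j$ with weights $\sigma_i\sigma_j$. The Hermite expansion gives

$$\mathbb E(f(\xi)-f(\xi^*))^2=2\sum_nb_n^2\;\mathsf S\big[(\alpha+\beta)^n-(\alpha-\beta)^n\big].$$

The term $n=2$ vanishes, because $\mathsf S[\alpha\beta]=\operatorname{tr}(QPQP_\perp)=0$. For even $n\ge4$, the bracket has modulus at most $2n|\alpha\beta|(|\alpha|+|\beta|)$. Also $\mathsf S[\alpha^2+\beta^2]=1$, and

$$\mathsf S[\alpha^2\beta^2]\le\sum_i\sigma_i|P\theta_i|^2\;\theta_i^TP_\perp QP_\perp\theta_i\le\nu_m\operatorname{tr}(QP)\le\varepsilon.$$

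Cauchy–Schwarz and $\sum nb_n^2=1$ now give

$$\mathbb E(f(\xi)-f(\xi^*))^2\le6\sqrt\varepsilon. \tag{8}$$

**Anticoncentration.** Let $e$ be a unit top eigenvector of $Q$, and let $0<t\le1/2$. The set

$$K'=\{w:\ f(w+te/2)\le s_t,\ \ f(w-te/2)\le s_t\}$$

is symmetric and convex. It arises from $\{f\le s_t\}$ by removing length at most $t$ from each line parallel to $e$. Hence $\gamma(K')\ge t/2$. On $K'$,

$$s_t-f(w)\ge\frac{f(w+te/2)+f(w-te/2)}2-f(w)=\sum_i\sigma_i\Big(\tfrac t2|\langle\theta_i,e\rangle|-|\langle\theta_i,w\rangle|\Big)_+ .$$

Each summand is a nonnegative mixture of indicators of symmetric slabs. Also $\mathbb E(a-|Z|)_+\ge ca^2$ for $0\le a\le1$. The Khatri–Šidák inequality gives

$$\mathbb E(s_t-f(\xi))_+\ge ct^3\,e^TQe\ge ct^3\eta .$$

By Ehrhard's inequality, the increasing function $\Xi(a)=s_{\Phi(a)}$ is convex. The variable $f(\xi)$ has the law of $\Xi(Z)$. At $a=\Phi^{-1}(t)\le0$, convexity bounds the left side above by $\Xi'(a)\,\mathbb E(a-Z)_+\le\Xi'(a)$, where $\Xi'$ is the right derivative. Thus $\Xi'\ge ct^3\eta$ on $[a,\infty)$.

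An interval of length $l$ therefore contains $f(\xi)$ with probability at most $t+Cl/(t^3\eta)$. Optimizing in $t$ bounds this probability by $C(l/\eta)^{1/4}$. Combining this with (8), at the threshold $|f(\xi)-f(\xi^*)|=\varepsilon^{1/8}$, we get for every $t\in(0,1)$

$$\mathbb E|h_t(\xi)-h_t(\xi^*)|\le\delta:=6\varepsilon^{1/4}+C(\varepsilon^{1/8}/\eta)^{1/4}.$$

The operator $T_{1/\sqrt2}$ contracts $L^1$ and commutes with reflections. So hypothesis (i) holds with this $\delta$.

**Gain from the subspace.** Put $R=P_\perp+P/\sqrt2$. Then $\mathbb Eg_t(x_\perp)=\Pr(f(R\xi)\le s_t)$, and

$$\mathbb Ef(\xi)-\mathbb Ef(R\xi)=\sqrt{\tfrac2\pi}\sum_i\sigma_i\Big(1-\sqrt{1-\tfrac12|P\theta_i|^2}\Big)\ge\frac{\operatorname{tr}(QP)}6\ge\frac\eta6 .$$

The function $f\circ R$ is an accumulated error whose matrix is at most $\sqrt2RQR$ in the semidefinite order. Hence $\operatorname{Var}f(R\xi)\le2$.

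Let $\kappa$ be the supremum over $s$ of $\Pr(f(R\xi)\le s)-\Pr(f(\xi)\le s)$. Shift $f(R\xi)$ upward until the gap between the means is exactly $\eta/6$. This can only lower the supremum. The gap is the integral of the difference of the distribution functions. For $B\ge1$, apply Chebyshev's inequality outside the interval of radius $B$ about $\mathbb Ef(\xi)$ to obtain

$$\eta/6\le2B\kappa+C/B.$$

Taking $B$ to be a large multiple of $1/\eta$ gives $\kappa\ge c\eta^2$, which is hypothesis (ii).

**Conclusion.** Choose $\varepsilon$ small in terms of $\eta$. Lemma 3 gives $A(P)\ge c\eta^6$, with $\dim E$ bounded in terms of $\eta$ alone. Lemma 4 then proves (7) for all $d$ above a bound depending only on $\eta$. Theorem 1 covers the remaining $d\ge2$, and for $d=1$ the score is 1. ∎
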